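# Gaussian Capacity Determines the Sample Complexity of Markov Decision Processes with Neural Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Markov decision process (MDP) with neural dynamics, the transition density is a normalized Gaussian kernel between two unknown feature maps that take values in a ball of radius $R$ in $\mathbb R^m$. For function classes with entropy exponent $\gamma<1/2$, Zheng et al. (2023) bound the suboptimality after $N$ iterations by $H^5|\mathcal A|^2N^{(2\gamma-1)/(2+2\gamma)}$, up to logarithms and a constant exponential in $R^2$. We show that the cost of exploration in this model is the Gaussian capacity $\kappa$ of the ball, which is at most $\min\{e^{R^2},(1+eR^2/m)^{m/2}\}$. For every $\gamma<2$, we give an algorithm whose suboptimality after $N$ episodes is
$$\widetilde O\Big(H\big(\kappa|\mathcal A|\tau^2C_{\rm net}R^\gamma/N\big)^{1/(2+\gamma)}\Big),\qquad \tau=\min\{H,e^{2R^2}\},$$
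where $C_{\rm net}$ is the entropy constant. For $m\ge2$ and $\log\kappa\lesssim H\le e^{R^2/8}$, under mild size conditions, a lower bound matches this rate up to logarithms in all parameters at once. The exponent $1/(2+\gamma)$ is attained and optimal for every $\gamma\ge0$.

**Keywords:** Reinforcement Learning, Representation Learning, Minimax Rate, Capacity.

## 1 Introduction

Guarantees for reinforcement learning (RL) with general function approximation often involve the Eluder dimension, which can be exponential for small neural networks (Dong et al., 2021). Zheng et al. (2023) avoid it by introducing *MDPs with neural dynamics*, in which two learned features interact through a Gaussian kernel. Their algorithm, ELNF, depends on the networks only through covering numbers.

Their theorem leaves the difficulty of the model open. It requires $\gamma<1/2$ and has no matching lower bound. It also hides a factor exponential in $R^2$. This factor matters because any two transition densities of the model are within a ratio $e^{O(R^2)}$, so at that price random actions already explore. Exploration is a real problem only when $R$ is large. This leads to the question studied here:

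*How many episodes are necessary and sufficient to learn an MDP with neural dynamics, when the radius and the dimension of the features are both counted?*

**Contributions.** First, we prove that the largest possible mass of the upper envelope of the transition densities **equals the Gaussian capacity of the feature domain** (Proposition 3.3). Second, we give an algorithm whose sample complexity is **linear in this capacity and in $|\mathcal A|$ for every entropy exponent** (Theorem 5.3). The bound is polynomial in $R$ for fixed $m$, and is bounded uniformly in $m$ for fixed $R$. Third, we prove a **matching lower bound** (Theorem 5.5). The regimes in which a gap remains are listed at the end of §5.

### 1.1 Related Work

One related line of research learns features in low-rank MDPs (Uehara et al., 2022). The sharpest result we know is that of Huang & Cheng (2026), who obtain the rate $\widetilde\Theta(H^4d|\mathcal A|\log|\Theta|/\epsilon^2)$ for a finite class $\Theta$ of rank-$d$ kernels with known rewards. Our kernels have infinite rank and our classes are infinite. Like their uncertainty radius, our bonus compares a fitted next-state law with the fitted laws at past inputs. Our lower bound uses a waiting device that also appears in their work.

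A second line studies coverability (Xie et al., 2023). Our envelope mass is the pushforward coverability of Amortila et al. (2024a), also known as the Shtarkov (1987) integral. Lemma C.4 is a version of the potential argument of Xie et al. The capacity is the maximum diversity of Leinster & Meckes (2016) and Leinster & Roff (2021), taken for the Gaussian kernel.

Several tools are borrowed. Our estimator combines minimum-distance estimation (Yatracos, 1985) with the idea of ignoring small disagreements (Amortila et al., 2024b), which we apply to densities at several scales. Bonuses inverse in the count, analyzed through a squared value function, come from Lee & Oh (2025). Span truncation comes from Fruit et al. (2018). The lower bound also uses random coding with expurgation, tree navigation (Domingues et al., 2021), reward shaping (Ng et al., 1999), and contexts modeled on bandits with expert advice (Auer et al., 2002).

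### 1.2 Notation

We write $z=(s,a)$, $\mathrm{sp}(v)=\sup v-\inf v$, $t_+=\max\{t,0\}$, and $t/0=\infty$ for $t>0$. For a transition density $\mathcal P$, let $\mathcal Pg(z)=\int\mathcal P(s\mid z)g(z,s)\,ds$. For functions of $(s,a)$, let $\langle\rho,g\rangle=\sum_a\int\rho g\,ds$. The closed ball of radius $R$ about $0$ in $\mathbb R^m$ is $\mathbb B_R$. The letters $c,C$ denote positive absolute constants. The symbols $\widetilde O,\widetilde\Theta$ hide constants depending on $\gamma$ and fixed powers of logarithms of the parameters, including $\log\kappa$. All functions are assumed measurable.

## 2 Preliminary

An episodic MDP has a state space $\mathcal S\subset\mathbb R^d$, a finite action set $\mathcal A$, a horizon $H$, transition densities $\mathcal P_h^*$, and deterministic rewards $r_h^*\in[0,1]$. Each episode starts at $s_1=s_{\rm init}$. At step $h$ the agent chooses $a_h$, then observes $r_h^*(z_h)$ and $s_{h+1}\sim\mathcal P_h^*(\cdot\mid z_h)$.

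Policies may depend on the history. The value of $\pi$ is $J(\pi)=\mathbb E_\pi\sum_hr_h^*(z_h)$. We denote by $\pi^*$ a deterministic Markov optimal policy and by $V_h^*$ its value functions, with $V_{H+1}^*=0$.

To treat step 1 like the others, we add a dummy pair $z_0$ that leads to $s_{\rm init}$. Integrals over $s_1$ are taken against the point mass at $s_{\rm init}$, and the true and fitted densities at step 0 equal 1.

## 3 Markov Decision Processes with Neural Dynamics

Let $K(x,y)=\exp(-\|x-y\|_2^2/2)$. For $\psi:\mathcal S\to\mathbb R^m$ and $x\in\mathbb R^m$, put
$$P_x^\psi(s)=K(x,\psi(s))\Big/\int_{\mathcal S}K(x,\psi(s'))\,ds'.\tag{3.1}$$

**Definition 3.1** (Zheng et al., 2023). *Given known classes $\mathcal R,\Phi,\Psi$, let $\mathcal M$ be the set of kernels $\mathcal P(s\mid z)=P^\psi_{\phi(z)}(s)$ with $\phi\in\Phi$ and $\psi\in\Psi$. An MDP has neural dynamics if $r_h^*\in\mathcal R$ and $\mathcal P_h^*\in\mathcal M$ for $h=1,\dots,H$.*

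**Definition 3.2** (Gaussian Capacity). *Let $\mathcal I(\nu,\nu')=\iint K\,d\nu\,d\nu'$. For a compact $\mathcal X\subset\mathbb R^m$, define $\mathrm{Cap}(\mathcal X)=1/\min_\nu\mathcal I(\nu,\nu)$, where $\nu$ ranges over probability measures on $\mathcal X$. We write $\kappa=\mathrm{Cap}(\mathbb B_R)\ge1$.*

**Capacity and Coverage.** Informally, the capacity counts the states that the dynamics can steer to separately. The following identity is the precise form we need.

**Proposition 3.3** (Envelope Identity). *If $\mathcal X$ is compact and convex, then*
$$\max_{\psi:\mathcal S\to\mathcal X}\int_{\mathcal S}\sup_{x\in\mathcal X}P_x^\psi(s)\,ds=\mathrm{Cap}(\mathcal X).$$

**Proposition 3.4** (Capacity of the Ball). *For all $m$ and $R$,*
$$\max\Big\{e^{R^2-R^4/(2m)},\frac{(R^2/2)^{m/2}}{\Gamma(1+m/2)}\Big\}\le\kappa\le\min\Big\{e^{R^2},\Big(1+\frac{eR^2}{m}\Big)^{m/2}\Big\}.$$

*Proof.* Both propositions are proved in Appendix §B. $\square$

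Thus $\kappa$ has order $R^m$ for fixed $m$ and large $R$, and order $e^{R^2}$ when $m\ge R^4$.

## 4 Algorithm

**Motivation.** We measure uncertainty by a ratio of densities, so that the total bonus is controlled by the envelope in Proposition 3.3. The estimator controls errors of each size separately, which keeps the discretization error from being multiplied by $\kappa|\mathcal A|$.

The inputs are $\eta\in(0,1/2]$, $\delta\in(0,1)$, and the radius $R$ and entropy bound $\mathcal H$ of Assumptions 5.1 and 5.2 below. Let $\tau=\min\{H,e^{2R^2}\}$ and $\bar j=\lceil\log_4\tau\rceil$. For $0\le j\le\bar j$, set
$$\theta_j=2^{-j-2}\eta,\quad L_j=4\mathcal H\Big(\frac{\theta_j}{8R}\Big)+j+\log\frac{6H}\delta,\quad\beta=768\sum_{j=0}^{\bar j}4^{-j}L_j,\quad\lambda=\frac{\tau\beta}\eta.\tag{4.1}$$

**Model Estimation.** Moving $\phi$ and $\psi$ by at most $\alpha$ within $\mathbb B_R$ changes $\log K$ by at most $4R\alpha$, and hence changes the log-density by at most $8R\alpha$. So for each $\theta\le1$ there is a set $\mathcal M_\theta$ of at most $e^{2\mathcal H(\theta/(8R))}$ kernels such that every $\mathcal P\in\mathcal M$ satisfies $|\log(\mathcal P/\mathcal P')|\le\theta$ for some $\mathcal P'\in\mathcal M_\theta$. Define
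$$u(\mathcal P,\mathcal Q)=\frac{\mathcal P-\mathcal Q}{\mathcal P+\mathcal Q}=\tanh\Big(\frac12\log\frac{\mathcal P}{\mathcal Q}\Big),$$
$$\mathcal G_j=\Big\{\tfrac12\,\mathrm{sign}(u')(|u'|-\theta_j)_+:\ u'=u(\mathcal P',\mathcal P''),\ \mathcal P',\mathcal P''\in\mathcal M_{\theta_j}\Big\}.$$
Before episode $n$, let $\widehat r_h^n\in\mathcal R$ be a least-squares fit to the observed rewards. Let $\widehat{\mathcal P}_h^n$ be any $\mathcal P\in\mathcal M$ such that
$$\sum_{i<n}\big[g(z_h^i,s_{h+1}^i)-\mathcal P(g+g^2)(z_h^i)\big]\le L_j\quad\text{for all }j\le\bar j\text{ and }g\in\mathcal G_j.\tag{4.2}$$
If no such kernel exists, choose any element of $\mathcal M$.

**Exploration Bonus.** Our policies have one step of memory: $a_h=\pi_h(z_{h-1},s_h)$. Define a fitted count and a bonus by
$$\widehat\rho_h^n(s,a)=\sum_{i<n}\widehat{\mathcal P}^n_{h-1}(s\mid z^i_{h-1})\,\mathbb 1\{\pi_h^i(z_{h-1}^i,s)=a\},$$
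$$b_h^n(z,s,a)=8\tau\min\big\{1,\ \lambda\widehat{\mathcal P}_{h-1}^n(s\mid z)/\widehat\rho_h^n(s,a)\big\}.\tag{4.3}$$

**Policy Update.** Set $G_H^n=0$. For $h=H,\dots,1$, compute
$$\begin{aligned}W_h^n(z,s)&=\max_a\big\{\widehat r_h^n(s,a)+b_h^n(z,s,a)+G_h^n(s,a)\big\},\\ G_{h-1}^n(z)&=\min\big\{\widehat{\mathcal P}^n_{h-1}W_h^n(z),\ \inf_{z'}\widehat{\mathcal P}^n_{h-1}W^n_h(z')+2\tau\big\},\end{aligned}\tag{4.4}$$
and let $\pi_h^n(z,s)$ be a maximizing action.

> **Algorithm 1** Exploration with Density Ratios (EDR)
>
> 1. For $n=1,\dots,N$: fit the rewards, fit the transitions by (4.2), form the bonus (4.3), plan by (4.4), and run $\pi^n$ for one episode.
> 2. Return the uniform mixture $\widehat\pi$ of $\pi^1,\dots,\pi^N$.

**Remark 4.1** (Oracles). *Like ELNF, EDR uses an estimation oracle and exact dynamic programming in one fitted model. It also takes one infimum per step, over the fitted feature vectors in $\mathbb R^m$. Problem (4.2) is a min–max problem, and Proposition 5.4 treats ordinary maximum likelihood. We make no claim about running time beyond these oracles.*

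## 5 Theory

**Assumption 5.1** (Boundedness). *The set $\mathcal S$ has finite positive Lebesgue measure. The maps in $\Phi$ and $\Psi$ take values in $\mathbb B_R$, where $R\ge1$. The functions in $\mathcal R$ take values in $[0,1]$.*

**Assumption 5.2** (Entropy). *For $\alpha\in(0,1]$, the log-covering numbers of $\mathcal R,\Phi,\Psi$ at radius $\alpha$ in the supremum norm are at most $\mathcal H(\alpha)$, where $\mathcal H$ is nonincreasing.*

The setting of Zheng et al. (2023) is the case
$$\mathcal H(\alpha)=C_{\rm net}\big(1+\log(1/\alpha)\big)\alpha^{-\gamma},\tag{5.1}$$
where we may take $C_{\rm net}\ge1$.

**Theorem 5.3** (Sample Complexity of EDR). *Under Assumptions 5.1 and 5.2, with probability at least $1-\delta$,*
$$J(\pi^*)-J(\widehat\pi)=\frac1N\sum_{n=1}^N\big[J(\pi^*)-J(\pi^n)\big]\le CH\Big(\eta+\frac{\kappa|\mathcal A|\tau^2\beta\log(1+N)}{\eta N}\Big).\tag{5.2}$$
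*Under (5.1) with any $\gamma\ge0$, a suitable choice of $\eta$ gives*
$$J(\pi^*)-J(\widehat\pi)=\widetilde O\bigg(H\Big(\frac{\kappa\,|\mathcal A|\,\tau^{\max\{2,\,1+\gamma/2\}}\,C_{\rm net}R^\gamma}N\Big)^{1/(2+\gamma)}\bigg).\tag{5.3}$$

*Proof.* The proof is in Appendix §C. $\square$

EDR plays only the policies $\pi^n$, so (5.2) also bounds its regret. The next result uses the same estimation oracle as ELNF.

**Proposition 5.4** (Maximum Likelihood). *Fix $\theta\in(0,\eta]$. Replace (4.2) by maximum likelihood over $\mathcal M$, and set $\beta=16[2\mathcal H(\theta/(8R))+\log(6H/\delta)+N\theta]$. Then (5.2) still holds. Under (5.1), suitable $\theta$ and $\eta$ give suboptimality $\widetilde O\big(H\tau\sqrt{\kappa|\mathcal A|C_{\rm net}R^\gamma}\,N^{-1/(2+2\gamma)}\big)$.*

*Proof.* The proof is in Appendix §D.2. $\square$

For the lower bound, let $\ell=\lceil\log_2\kappa\rceil+2$ and $\underline\tau=\min\{H,e^{R^2/8}\}$.

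**Theorem 5.5** (Lower Bound). *There are absolute constants $c,C_0>0$ with the following property. Let $m\ge2$, $R\ge10$, $|\mathcal A|\ge2$, $H\ge2\ell$ and $\eta\in(0,1/2]$. Suppose that $\mathcal H$ is nonincreasing, $\mathcal H(1)\ge\log(H+5)$, and $\mathcal H(2\eta/R)\ge C_0\log(\kappa|\mathcal A|H/\eta)$. Then there are classes satisfying Assumptions 5.1 and 5.2 such that every algorithm that uses*
$$N\le c\,\frac{\kappa\,|\mathcal A|\,\underline\tau^2\,\mathcal H(2\eta/R)}{\ell^3\eta^2}$$
*episodes has $\mathbb E[J(\pi^*)-J(\widehat\pi)]\ge cH\eta$ on some MDP with neural dynamics over these classes. This holds even if the rewards and the next-state features are known.*

*Proof.* The proof is in Appendix §E. $\square$

Under (5.1), the conditions on $\mathcal H$ hold for all $\eta$ once $C_{\rm net}\ge C_0\log(\kappa|\mathcal A|H)$. Taking $\delta=\eta$ turns (5.2) into a bound in expectation. Hence, under these conditions, for $\gamma<2$, $H\le e^{R^2/8}$ and $\epsilon\le cH/2$, the minimax number of episodes for accuracy $\epsilon$ is
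$$\widetilde\Theta\Big(\frac{\kappa\,|\mathcal A|\,C_{\rm net}\,R^\gamma\,H^{4+\gamma}}{\epsilon^{2+\gamma}}\Big).$$

Two gaps remain. For longer horizons, the bounds differ by the factor $(\tau/\underline\tau)^2$, which is bounded in terms of $R$ alone. For $\gamma>2$, they differ by a further $\tau^{\gamma/2-1}$. The lower bound is a worst case over classes with the given entropy, so a particular architecture may be easier.

## 6 Proof Sketch of Theorem 5.3

We split the loss in episode $n$ around the planned value $G_0^n$:
$$J(\pi^*)-J(\pi^n)=\underbrace{J(\pi^*)-G_0^n}_{\text{Term (a)}}+\underbrace{G_0^n-J(\pi^n)}_{\text{Term (b)}}.$$
The squared model error is small against the fitted count. After averaging over one fitted transition, the bonus therefore covers the error up to $O(\eta)$, from every starting pair. This uniformity makes the truncation in (4.4) harmless and gives Term (a) $\le39H\eta$.

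For Term (b), we replace the fitted bonus by one built from the true count and the true envelope. The true envelope does not change with $n$, so these bonuses sum to a logarithm times its mass. That mass is at most $\kappa$.

**Role of the Scales.** An error of relative size $2^{-j}\eta$ in the density matters only where the next value has large variance. Adding a small quadratic term to the value function pays for that variance. As a result, the entropy at scale $2^{-j}\eta$ enters $\beta$ with weight $4^{-j}$. When $\gamma<2$ the coarsest scale dominates, and this is the scale in Theorem 5.5.

# Appendix

## A Detailed Comparison with Existing Literature

**Comparison with Zheng et al. (2023).** Their theorem treats $R$, $m$ and $C_{\rm net}$ as constants. Under that convention $\tau$ and $\kappa$ are bounded, and the results compare as follows, up to logarithms.

| Method | Range | Episodes | Suboptimality |
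|---|---|---|---|
| ELNF | $\gamma<1/2$ | $(H+2)N$ | $H^5\lvert\mathcal A\rvert^2N^{(2\gamma-1)/(2+2\gamma)}$ |
| EDR, maximum likelihood | $\gamma\ge0$ | $N$ | $H\lvert\mathcal A\rvert^{1/2}N^{-1/(2+2\gamma)}$ |
| EDR | $\gamma\ge0$ | $N$ | $H(\lvert\mathcal A\rvert/N)^{1/(2+\gamma)}$ |

Their bound also contains $(\log N)^{m+1}$, whereas our powers of logarithms do not depend on $m$.

**Comparison with Huang & Cheng (2026).** For finite classes, our bound has the form of theirs, with $\kappa$ in place of the rank and $H^2\tau^2$ in place of $H^4$. Their theorem requires exact finite rank, so it does not cover (3.1). Their hard instances use absorbing states, which (3.1) excludes. What is new here is the capacity, the dependence on the entropy and its scale, and a lower bound within the model.

**Comparison with Research on Coverability.** Coverability results take the coefficient as given. For (3.1), the direct density-ratio estimate of it is $e^{O(R^2)}$ even when $m=1$. Proposition 3.3 gives the exact worst-case pushforward coefficient. The filtered regression of Amortila et al. (2024b) works at one threshold, and their online algorithm optimizes over a confidence set.

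## B Proof of Propositions 3.3 and 3.4

*Proof of Proposition 3.3.* Drop the superscript $\psi$. Expanding the squares in (3.1) gives
$$P_x(s')P_{x'}(s)=P_x(s)P_{x'}(s')\exp\big(-(x-x')^\top(\psi(s)-\psi(s'))\big).\tag{B.1}$$
Fix a finite subset of $\mathcal X$. Let $x(s)$ maximize $P_x(s)$ over this subset. Put $w(s)=P_{x(s)}(s)$ and $Z=\int w$. By convexity, the midpoint $\zeta(s)=(x(s)+\psi(s))/2$ lies in $\mathcal X$. Since $a^\top b\le\|(a+b)/2\|_2^2$, equation (B.1) implies
$$P_{x(s)}(s')P_{x(s')}(s)\ge w(s)w(s')K(\zeta(s),\zeta(s'))^2.$$
Multiply by $w(s)w(s')$, take square roots, and apply the AM–GM inequality:
$$w(s)w(s')K(\zeta(s),\zeta(s'))\le\tfrac12\big[w(s)P_{x(s)}(s')+w(s')P_{x(s')}(s)\big].$$
Integrate over $s$ and $s'$. The right side gives $Z$. The left side gives $Z^2\mathcal I(\nu,\nu)$, where $\nu$ is the image of $w\,ds/Z$ under $\zeta$. Hence $Z\le\mathrm{Cap}(\mathcal X)$. The map $x\mapsto P_x(s)$ is continuous, so monotone convergence along a countable dense subset extends the bound to the supremum over $\mathcal X$.

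For equality, choose $\psi$ that maps the uniform law on $\mathcal S$ to a minimizer $\nu$ of $\mathcal I(\nu,\nu)$. Taking $x=\psi(s)$ and using Jensen's inequality,
$$\int\sup_xP_x(s)\,ds\ge\int\frac{\nu(dy)}{\int K(y,y')\,\nu(dy')}\ge\frac1{\mathcal I(\nu,\nu)}.\qquad\square$$

*Proof of Proposition 3.4.* The kernel $K$ is positive definite, so $\mathcal I(\nu,\mu)^2\le\mathcal I(\nu,\nu)\mathcal I(\mu,\mu)$. Take $\mu=\mathcal N(0,\sigma^2I_m)$ and any $\nu$ on $\mathbb B_R$. Then
$$\mathcal I(\mu,\mu)=(1+2\sigma^2)^{-m/2},\qquad\mathcal I(\nu,\mu)\ge(1+\sigma^2)^{-m/2}e^{-R^2/(2+2\sigma^2)}.$$
Therefore $\kappa\le e^{R^2/(1+\sigma^2)}[(1+\sigma^2)^2/(1+2\sigma^2)]^{m/2}$. The choice $\sigma=0$ gives $e^{R^2}$.

Next take $\sigma^2=2R^2/m$ and $t=\sigma^2/(1+\sigma^2)$. The function $e^t/(1+t)$ is convex on $[0,1]$, so
$$\kappa^{2/m}\le(1+\sigma^2)\frac{e^t}{1+t}\le(1+\sigma^2)\big(1+(e/2-1)t\big)=1+eR^2/m.$$

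For the lower bounds, the uniform law $\nu$ on $\{\pm R/\sqrt m\}^m$ has $\mathcal I(\nu,\nu)=e^{-R^2}\cosh^m(R^2/m)\le e^{-R^2+R^4/(2m)}$. The uniform law on $\mathbb B_R$ has $\mathcal I(\nu,\nu)\le(2\pi)^{m/2}/\mathrm{vol}(\mathbb B_R)$. $\square$

## C Proof of Theorem 5.3

*Proof.* We use Ville's inequality: a nonnegative supermartingale started at 1 ever exceeds $e^L$ with probability at most $e^{-L}$. Let $X_i\in[0,1]$ be adapted, with conditional means $\bar X_i$. Since $e^{-x}\le1-x/2$ on $[0,1]$, Ville's inequality shows that, with probability at least $1-e^{-L}$,
$$\sum_{i\le n}\bar X_i\le2\sum_{i\le n}X_i+2L\quad\text{for all }n.\tag{C.1}$$

Given the past up to $z_{h-1}^i$, the pair $z_h^i$ has density
$$q_h^i(s,a)=\mathcal P^*_{h-1}(s\mid z_{h-1}^i)\,\mathbb 1\{\pi_h^i(z^i_{h-1},s)=a\}.$$
Define the true count, envelope and bonus by
$$\rho_h^n=\sum_{i<n}q_h^i,\qquad w_h(s)=\sup_z\mathcal P_{h-1}^*(s\mid z),\qquad b_h^{*,n}=\min\{1,\lambda w_h/\rho_h^n\}.$$
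Proposition 3.3 gives $\int w_h\le\kappa$.

To measure the model error, write $\bar{\mathcal P}=(\mathcal P_h^*+\widehat{\mathcal P}_h^n)/2$ and $u=u(\mathcal P_h^*,\widehat{\mathcal P}_h^n)$. Let $\omega(t)=\min\{t,t^2/\eta\}\mathbb 1\{t>2^{-\bar j}\eta\}$, and put
$$f_h^n=\big(\bar{\mathcal P}[\omega(|u|)^2]\big)^{1/2},\qquad\chi_h^n=\mathbb 1\{|\widehat r_h^n-r_h^*|>2\eta\},\qquad e_h^n=\max\{f_h^n,\chi_h^n\}.$$
These functions of $z$ take values in $[0,1]$. We set them to zero at $h=0$. Let $\mathcal E$ be the event that, for all $n\le N$ and all $h$,
$$\sum_{i<n}f_h^n(z_h^i)^2\le\beta,\qquad\langle\rho_h^n,(f_h^n)^2\rangle\le\beta,\qquad\langle\rho_h^n,\chi_h^n\rangle\le\beta.$$

**Lemma C.1** (Estimation Error). *$\mathbb P(\mathcal E)\ge1-5\delta/6$.*

**Lemma C.2** (Term (a)). *On $\mathcal E$, $J(\pi^*)-G_0^n\le39H\eta$.*

**Lemma C.3** (Term (b)). *On $\mathcal E$, $G_0^n-J(\pi^n)\le CH\eta+C\tau\sum_h\mathbb E_{\pi^n}b_h^{*,n}(z_h)$.*

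**Lemma C.4** (Sum of True Bonuses). *With probability at least $1-\delta/6$, for every $h$, $\sum_n\mathbb E_{\pi^n}b_h^{*,n}(z_h)\le C\lambda\kappa|\mathcal A|\log(1+N)$.*

Appendix §D proves these lemmas. Adding Lemmas C.2 and C.3, summing over $n$, and applying Lemma C.4 with $\lambda=\tau\beta/\eta$ gives (5.2).

Under (5.1), $\mathcal H(\theta_j/(8R))\le2^{(j+5)\gamma}(j+6)\mathcal H(\eta/R)$. Also $2^{\bar j}\le2\sqrt\tau$. Hence
$$\beta=\widetilde O\big(\tau^{(\gamma/2-1)_+}C_{\rm net}(R/\eta)^\gamma\big).$$
Choose $\eta^{2+\gamma}$ equal to the fraction in (5.3). If this gives $\eta>1/2$, then (5.3) is trivial. Otherwise it follows from (5.2). $\square$

## D Proof of Lemmas in Appendix §C

We omit the index $n$ when it is fixed.

### D.1 Proof of Lemma C.1

Fix $h$, $j$ and a pair $\mathcal P',\mathcal P''\in\mathcal M_{\theta_j}$, with test function $g\in\mathcal G_j$. Since $e^g\le1+g+g^2$, the exponential of the left side of (4.2) at $\mathcal P=\mathcal P_h^*$ is a supermartingale. Apply Ville's inequality to it at level $L_j$. Also apply (C.1) at level $L_j$ to $\xi(z_h^i)$, where $\xi=\frac12(\mathcal P'+\mathcal P'')g^2\in[0,1]$.

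A union bound over $h$, $j$ and the pairs has failure probability at most $(\delta/3)\sum_je^{-j}\le2\delta/3$. Outside this event, $\mathcal P_h^*$ satisfies (4.2), and therefore so does $\widehat{\mathcal P}_h$.

Choose $\mathcal P'$ and $\mathcal P''$ to approximate $\mathcal P_h^*$ and $\widehat{\mathcal P}_h$. Then $|u(\mathcal P',\mathcal P'')-u|\le\theta_j$. So the corresponding test function $g_j$ satisfies
$$g_ju\ge0,\qquad(|u|-2\theta_j)_+\le2|g_j|\le|u|.$$
In particular $g_j(u-g_j)\ge g_j^2$. Add (4.2) for $(\widehat{\mathcal P}_h,g_j)$ and for $(\mathcal P_h^*,-g_j)$. The observations cancel, leaving
$$\sum_{i<n}\bar{\mathcal P}g_j^2(z_h^i)\le\sum_{i<n}\bar{\mathcal P}[g_j(u-g_j)](z_h^i)\le L_j.$$
The functions $\xi$ and $\bar{\mathcal P}g_j^2$ agree within a factor $e^{\theta_j}\le2$. By (C.1), $\langle\rho_h,\bar{\mathcal P}g_j^2\rangle\le2(4L_j+2L_j)=12L_j$.

If $t>4\theta_0=\eta$, then $\omega(t)^2=t^2\le4(t-2\theta_0)^2$. If $4\theta_j<t\le8\theta_j$ with $1\le j\le\bar j$, then $\omega(t)^2\le4^{1-j}t^2\le4^{2-j}(t-2\theta_j)^2$. For smaller $t$, $\omega(t)=0$. Hence $f_h^2\le64\sum_j4^{-j}\bar{\mathcal P}g_j^2$, which gives the first two inequalities of $\mathcal E$.

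The rewards are deterministic, so $\widehat r_h$ agrees with $r_h^*$ on the data. Let $r'$ be a point of a fixed $\eta$-cover of $\mathcal R$ within $\eta$ of $\widehat r_h$. The function $\mathbb 1\{|r'-r_h^*|>\eta\}$ vanishes on the data and dominates $\chi_h$. Apply (C.1) at level $L_0$, with a union bound over $h$ and the cover. This gives $\langle\rho_h,\chi_h\rangle\le2L_0$, with failure probability at most $\delta/6$. $\square$

### D.2 Proof of Proposition 5.4

Only Lemma C.1 uses the estimator. Let $L=2\mathcal H(\theta/(8R))+\log(6H/\delta)$. For $\mathcal P'\in\mathcal M_\theta$, put $\xi(z)=1-\int\sqrt{\mathcal P'\mathcal P_h^*}\,ds$. The product of $e^\xi\sqrt{\mathcal P'/\mathcal P_h^*}$ over the data is a supermartingale. Apply Ville's inequality and (C.1) at level $L$ for all $h$ and $\mathcal P'$. The failure probability is at most $\delta/3$.

If $\mathcal P'$ approximates the maximum likelihood estimator, its log-likelihood is at least that of $\mathcal P_h^*$ minus $N\theta$. Thus $\sum_i\xi(z_h^i)\le L+N\theta/2$ and $\langle\rho_h,\xi\rangle\le4L+N\theta$. Moreover,
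$$f_h^2\le\bar{\mathcal P}u^2\le\int\Big(\sqrt{\mathcal P_h^*}-\sqrt{\widehat{\mathcal P}_h}\Big)^2ds\le4\xi+2(e^{\theta/2}-1)^2\le4\xi+\theta.$$
The rewards are handled as before, at level $L$. So $\mathcal E$ holds with the stated $\beta$. For the rate, take $\theta=N^{-1/(1+\gamma)}$ and $\eta=\tau\sqrt{\kappa|\mathcal A|\beta/N}\ge\theta$. The claim is trivial if this $\eta$ exceeds $1/2$. $\square$

### D.3 Proof of Lemma C.2

We first compare the two counts. Wherever one of $\mathcal P_h^*,\widehat{\mathcal P}_h$ exceeds three times the other, $\omega(|u|)=|u|>1/2$. Both densities are at most $2\bar{\mathcal P}$, so
$$\mathcal P_h^*(|u|>1/2\mid z)\le8f_h(z)^2,\qquad\widehat{\mathcal P}_h(|u|>1/2\mid z)\le8f_h(z)^2.\tag{D.1}$$
Summing this over the inputs at step $h-1$ gives, on $\mathcal E$,
$$\langle(\widehat\rho_h-3\rho_h)_+,1\rangle\le8\beta,\qquad\langle(\rho_h-3\widehat\rho_h)_+,1\rangle\le8\beta.\tag{D.2}$$
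Since $\langle\rho_h,e_h^2\rangle\le2\beta$, it follows that $\langle\widehat\rho_h,e_h^2\rangle\le14\beta$. We also use the elementary inequality
$$g\le\min\{1,y\}+g^2/(4y)\qquad\text{for }g\in[0,1],\ y\in(0,\infty].\tag{D.3}$$

Let $F_D(y)=y+\eta y^2/D$ and $c_h=\inf V_h^*$. Rewards are nonnegative, so $c_h\ge c_{h+1}$. Define $U_h=c_h+F_\tau(V_h^*-c_h)\ge V_h^*$. By Lemma F.1, $\mathrm{sp}(V_h^*)\le\tau$, and so $\mathrm{sp}(U_h)\le2\tau$.

For $z=(s,\pi_h^*(s))$, the Bellman equation and the two parts of Lemma F.2 give
$$U_h(s)\le(1+2\eta)r_h^*(z)+\widehat{\mathcal P}_hU_{h+1}(z)+7\tau f_h(z)+7\eta.$$
Since $r_h^*\le\widehat r_h+2\eta+\chi_h$, we obtain
$$U_h(s)\le\widehat r_h(z)+\widehat{\mathcal P}_hU_{h+1}(z)+8\tau e_h(z)+11\eta.\tag{D.4}$$

We show by backward induction that $G_h\ge\widehat{\mathcal P}_hU_{h+1}-39(H-h)\eta$ everywhere. This holds at $h=H$. Assume it at $h$. By (D.4), for every $z'$,
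$$W_h(z',s)\ge U_h(s)-39(H-h)\eta-11\eta-\big[8\tau e_h(z)-b_h(z',z)\big].$$
By (D.3), the integral of the last bracket against $\widehat{\mathcal P}_{h-1}(s\mid z')$ is at most $2\tau\langle\widehat\rho_h,e_h^2\rangle/\lambda\le28\eta$. Therefore
$$\widehat{\mathcal P}_{h-1}W_h\ge\widehat{\mathcal P}_{h-1}U_h-39(H-h+1)\eta\quad\text{everywhere}.$$
The truncation level in (4.4) obeys the same lower bound, because $\inf U_h+2\tau\ge\sup U_h$. This completes the induction. At $h=0$ it gives $G_0\ge U_1(s_{\rm init})-39H\eta\ge J(\pi^*)-39H\eta$. $\square$

### D.4 Proof of Lemma C.3

Let $\underline G_h=\inf G_h$, and set $W_{H+1}=\underline G_{H+1}=0$. From (4.4), $\underline G_h\ge\underline G_{h+1}$ and $0\le W_h-\underline G_h\le1+8\tau+2\tau\le11\tau$. Along a trajectory of $\pi=\pi^n$,
$$W_h(z_{h-1},s_h)\le\widehat r_h(z_h)+b_h(z_{h-1},z_h)+\widehat{\mathcal P}_hW_{h+1}(z_h).$$
Put $Y_h=\underline G_h+F_{11\tau}(W_h(z_{h-1},s_h)-\underline G_h)$. Lemma F.2 gives
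$$\begin{aligned}Y_h&\le\mathbb E[Y_{h+1}\mid z_h]+(1+2\eta)(\widehat r_h+b_h)+77\tau f_h+77\eta\\&\le\mathbb E[Y_{h+1}\mid z_h]+r_h^*+2b_h+78\tau e_h+81\eta.\end{aligned}$$
Since $G_0\le Y_1$ and $Y_{H+1}=0$,
$$G_0-J(\pi)\le81H\eta+\sum_h\mathbb E_\pi[78\tau e_h+2b_h].\tag{D.5}$$

Under any policy, the density of $z_h$ is at most $w_h(s)$. So (D.3) yields, for every $g$ with values in $[0,1]$,
$$\mathbb E_\pi g(z_h)\le\mathbb E_\pi b_h^*(z_h)+\langle\rho_h,g^2\rangle/(4\lambda).\tag{D.6}$$
In particular $\mathbb E_\pi e_h\le\mathbb E_\pi b_h^*+\eta/(2\tau)$.

For the fitted bonus, we have the pointwise bound
$$\frac{b_h}{8\tau}\le18b_h^*+\mathbb 1\{\widehat{\mathcal P}_{h-1}>3\mathcal P_{h-1}^*\}+\mathbb 1\{\rho_h>6\widehat\rho_h\}.$$
By (D.1), the first indicator has mean at most $8\mathbb E_\pi e_{h-1}$. By (D.2), $\langle\rho_h,\mathbb 1\{\rho_h>6\widehat\rho_h\}\rangle\le16\beta$. So by (D.6), the second indicator has mean at most $\mathbb E_\pi b_h^*+4\eta/\tau$. Substituting these bounds into (D.5) proves the lemma. $\square$

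### D.5 Proof of Lemma C.4

The variable $X_n=\langle q_h^n,b_h^{*,n}\rangle\in[0,1]$ has conditional mean $\mathbb E_{\pi^n}b_h^{*,n}(z_h)$ given the first $n-1$ episodes. Since $q_h^n\le w_h$ and $\lambda\ge1$, we have $\lambda w_h+\rho_h^{n+1}\le3\max\{\lambda w_h,\rho_h^n\}$. Hence, pointwise,
$$\sum_nq_h^nb_h^{*,n}\le3\lambda w_h\sum_n\frac{\rho_h^{n+1}-\rho_h^n}{\lambda w_h+\rho_h^{n+1}}\le3\lambda w_h\log(1+N).$$
Integrating gives $\sum_nX_n\le3\lambda\kappa|\mathcal A|\log(1+N)$. Apply (C.1) with $L=\log(6H/\delta)\le\lambda$, and take a union bound over $h$. $\square$

## E Proof of Theorem 5.5

Let $\mathcal S=[0,1)$, $\mathcal A=\{0,\dots,A\}$ and $\iota=e^{-R^2/8}$. Set
$$B=\Big\lfloor\frac{\min\{H,1/(32\iota)\}}{2\ell}\Big\rfloor,\quad T=2B\ell,\quad p=\frac1{2BA},\quad M=\big\lfloor e^{\mathcal H(2\eta/R)/2}\big\rfloor.$$
Proposition 3.4 gives $\ell\le1.5R^2+3$. Since $R\ge10$ and $H\ge2\ell$, we have $B\ge1$. Consequently $B\ge\underline\tau/(128\ell)$, $4\le T\le H$ and $\iota T\le1/32$.

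Let $S$ be the largest power of two not exceeding $\max\{1,\kappa/(64\ell)\}$. Then $\kappa/(128\ell)\le S\le\kappa$.

### E.1 Construction

**Codewords.** Let $\mathbf e_1,\mathbf e_2$ be coordinate vectors. Take a minimizer in Definition 3.2 for $\mathbb B_R$. After a reflection, it gives mass at least $1/2$ to the half-space $\{x^\top\mathbf e_1\ge0\}$. Its conditional law $\nu$ on this half-space satisfies $\mathcal I(\nu,\nu)\le4/\kappa$. By Cauchy–Schwarz, $\int K(x,0)\,d\nu\le2/\sqrt\kappa$.

Draw $2S$ independent points from $\nu$. By Markov's inequality, each point $x_i$ satisfies both $\sum_{i'\ne i}K(x_i,x_{i'})\le32S/\kappa$ and $K(x_i,0)\le8/\sqrt\kappa$ with probability at least $1/2$. So some draw contains $S$ such points. Keep them and call them $x_0,\dots,x_{S-1}$.

Let $y_+=-R\mathbf e_1/2$ and $y_-=-R\mathbf e_1$. Since $\|x_i-y_\pm\|^2\ge\|x_i\|^2+R^2/4$,
$$\sum_{i'\ne i}K(x_i,x_{i'})\le\frac1{2\ell},\qquad K(x_i,y_\pm)\le\frac{8\iota}{\sqrt\kappa},\qquad K(y_+,y_-)=\iota.\tag{E.1}$$
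The first sum is empty if $S=1$.

**Next-State Features.** The class $\Psi$ consists of two maps, each constant on finitely many intervals called *cells*. Every cell has a *sign* in $\{0,\pm1\}$, and cells of sign 0 have a *label*.

- The *root map* has three equal cells, with values $R\mathbf e_2,R\mathbf e_1,-R\mathbf e_1$ and signs $0,+1,-1$. The first has label 0.
- The *code map* has $S$ cells of sign 0 and relative length 1, with values $x_i$ and labels $i$. It also has two cells of relative length $\sqrt\kappa$, with values $y_\pm$ and signs $\pm1$.

Split every cell of the code map into subintervals indexed by a *context* $o\in\{0,1\}^{M\times A}$, with lengths proportional to the product Bernoulli$(p)$ law. A next state is uniform within its cell, so its context has this law independently of the past.

To *aim* at a cell is to set $\phi$ equal to its value. A *slip* occurs when an aimed transition lands on a sign other than the one aimed at. By (3.1) and (E.1), a slip has probability at most $16\iota$ under either map. Landing on a wrong label has probability at most $1/(2\ell)$.

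For $|v|\le1/2$, a *gamble with bias $v$* is a transition under the root map with
$$\phi=\big(t\,\mathbf e_1+\log\cosh(t)\,\mathbf e_2\big)/R,\qquad t=\operatorname{artanh}v.$$
The signs $+1,-1,0$ have weights $e^t,e^{-t},\cosh t$. Their probabilities are therefore $(1+v)/3$, $(1-v)/3$ and $1/3$. Also $\|\phi\|_2\le2|v|/R$.

**Dynamics.** The horizon contains $\lfloor H/T\rfloor$ *stages*. Each stage has $2B$ *rounds* of $\ell$ steps, and its first $B$ rounds are *active*. The first state of each round is read under the root map, and the others under the code map. The initial state has sign 0. Each active round $k$ has a hidden pair $(i_k,j_k)\in\{0,\dots,S-1\}\times\{1,\dots,M\}$.

At the last step of each stage, and at all steps after the last stage, every state aims at the root cell of sign 0. At all other steps the rules are as follows.

1. A state of nonzero sign aims at the cell of the same sign.
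2. In the first $\ell-1$ steps of a round, a state with label $i$ aims at label $(2i+(a\bmod2))\bmod S$.
3. At step $\ell$, a state of sign 0 aims at sign 0 if $a=0$ or the round is inactive. Otherwise, with label $i$ and context $o$, it gambles with bias $\eta\mathbb 1\{i=i_k\}(o_{j_k,a}-p)$.

**Rewards.** Let $\mathcal P^0$ be these dynamics with all biases zero. At position $t$ of a stage, put $V_h(s)=\mathrm{sign}(s)(T-t)/4$. Put $V_h=0$ after the last stage. Define
$$r_h^*(s,a)=\tfrac12+V_h(s)-\mathcal P_h^0V_{h+1}(s,a).$$
For aimed transitions, $|V_h-\mathcal P_h^0V_{h+1}|\le1/4+8\iota T\le1/2$. For gambles this difference is zero. So $r_h^*\in[0,1]$, and the rewards do not depend on the hidden pairs.

Let $X_k=o_{j_k,a}-p$ if the agent gambles at label $i_k$ in round $k$, and $X_k=0$ otherwise. Telescoping gives
$$J(\pi)=\frac H2+\sum_h\mathbb E_\pi(\mathcal P_h^*-\mathcal P_h^0)V_{h+1}(z_h)=\frac H2+\eta\sum_{k\text{ active}}g_k\,\mathbb E_\pi X_k.\tag{E.2}$$
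Here $g_k=(T-t-1)/6\in[T/24,T/6]$, where $t\le T/2$ is the position of the gamble.

**Entropy.** We have $|\Psi|=2$ and $|\mathcal R|\le H$. The class $\Phi$ consists of at most five maps used by $\mathcal P^0$, together with $SM$ maps within $2\eta/R$ of one of them. So the log-covering numbers are at most $\log(H+5)\le\mathcal H(1)$ for $\alpha\ge2\eta/R$. For smaller $\alpha$, they are at most $\log(SM+H+5)\le\mathcal H(2\eta/R)$ when $C_0$ is large. Thus Assumption 5.2 holds.

### E.2 The Optimal Value

Consider the policy that steers to $i_k$ in each active round. If it arrives there and $o_{j_k,a}=1$ for some $a$, it gambles with that action. Otherwise it does not gamble.

This policy starts an active round with sign 0 unless it has slipped or gambled since the transition into the stage, that transition included. These events have probabilities at most $8\iota T\le1/4$ and $BAp=1/2$. From sign 0, it reaches $i_k$ with probability at least $1-1/2-16\iota\ell\ge1/4$. A suitable action then exists with probability $1-(1-p)^A\ge1/(4B)$, in which case $X_k\ge1/2$.

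Hence $\mathbb EX_k\ge1/(128B)$. With $H'=T\lfloor H/T\rfloor\ge H/2$, equation (E.2) gives
$$J(\pi^*)\ge H/2+\eta H'/3072.\tag{E.3}$$

### E.3 The Learner's Value

Draw the hidden pairs independently and uniformly. Regard $\widehat\pi$ as being run in episode $N+1$. Set
$$c_0=\frac1{6144},\quad h_0=\Big\lceil\frac{\log M}{8\eta^2}\Big\rceil,\quad n_0=\Big\lceil\frac{c_0h_0}p\Big\rceil,\quad N_0=\frac{c_0^2BSn_0}3,\quad\varsigma=M^{-1/4}.$$
The bounds on $B$ and $S$ show that the hypothesis on $N$ implies $N\le N_0$ when $c$ is small. Also $N_0\le\kappa|\mathcal A|H^2\eta^{-2}\log M$. So for large $C_0$,
$$N\varsigma\le c_0,\qquad B\varsigma\le c_0,\qquad h_0\ge2/c_0,\qquad\log M\ge2.$$

**Step 1: Gambles Are Scarce.** A gamble produces a nonzero sign with probability $2/3$. Between two such outcomes in one stage there must be a slip. The expected number of slips per stage is at most $16\iota T\le1/2$. So every policy gambles at most $9/4<3$ times per stage in expectation.

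Let $N_k$ count the gambles in round $k$ during the first $N$ episodes. The average of $\mathbb EN_k$ over active rounds is then at most $3N/B$.

**Step 2: Stopped Likelihood Ratios.** Fix an active round $k$. Let $\mathbb P_{ij}$ be the law of the interaction given $(i_k,j_k)=(i,j)$. Let $\mathbb P_0$ be the law when all biases in round $k$ are zero. In both cases the other hidden pairs remain random.

For round $k$ of episode $n$, let $o^n$ and $a_n$ be the last context and action, and let $Y_n$ be the resulting sign. Let $I_n^i$ indicate a gamble at label $i$, and put $X_n^{ij}=I_n^i(o^n_{j,a_n}-p)$. The likelihood ratio of $\mathbb P_{ij}$ to $\mathbb P_0$ after $n$ episodes is
$$\Lambda_n^{ij}=\prod_{n'\le n}(1+\eta X_{n'}^{ij}Y_{n'}).$$
Let $\sigma_{ij}$ be the first $n$ at which
$$\text{(I)}\ \sum_{n'\le n}I_{n'}^i=n_0\qquad\text{or}\qquad\text{(II)}\ \sum_{n'\le n}I^i_{n'}o^{n'}_{j,a_{n'}}=h_0.$$
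Up to this time, $\sum(X^{ij})^2\le h_0+p^2n_0\le2h_0$. Under $\mathbb P_0$, the process $(\Lambda_n^{ij})^2\exp(-\eta^2\sum_{n'\le n}(X_{n'}^{ij})^2)$ is a supermartingale. Hence $\mathbb E_0(\Lambda^{ij}_{n\wedge\sigma_{ij}})^2\le e^{2\eta^2h_0}\le\sqrt M$.

Define
$$\Xi_n^i=\frac1M\sum_j\Lambda_{n-1}^{ij}\mathbb 1\{\sigma_{ij}\ge n\}X_n^{ij}.$$
Bound its square by the sum of the corresponding squares over all $A$ gambling actions. The entries of $o^n$ are independent of each other and of earlier episodes, so
$$\mathbb E_0(\Xi_n^i)^2\le Ap\,M^{-2}\cdot M\sqrt M\le\varsigma^2.$$
This has two consequences. First, $X_n^{ij}$ is determined before $Y_n$ is drawn, so for $n\le N+1$,
$$\frac1M\sum_j\mathbb E_{ij}\big[\mathbb 1\{\sigma_{ij}\ge n\}X_n^{ij}\big]=\mathbb E_0\Xi_n^i\le\varsigma.\tag{E.4}$$
Second, the mixture $Z^i=M^{-1}\sum_j\Lambda^{ij}_{N\wedge\sigma_{ij}}=1+\eta\sum_{n\le N}Y_n\Xi_n^i$ satisfies
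$$\mathbb E_0|Z^i-1|\le N\varsigma\le c_0.\tag{E.5}$$

**Step 3: Stopping Is Unlikely.** Write $\sigma=\sigma_{i_kj_k}$. By (E.4), the count in (II) at time $N\wedge\sigma$ has mean at most $pn_0+N\varsigma\le2c_0h_0$. So the probability of stopping through (II) by episode $N$ is at most $2c_0$.

Let $E_i$ be the event that, within $N$ episodes, label $i$ receives $n_0$ of the first $\lfloor c_0Sn_0\rfloor$ gambles of round $k$. At most $c_0S$ of these events occur together. The $\mathbb P_{ij}$-probability that $E_i$ has occurred by episode $N\wedge\sigma_{ij}$ is at most $\mathbb E_0[\Lambda^{ij}_{N\wedge\sigma_{ij}}\mathbb 1_{E_i}]$. By (E.5), the average of this over $i$ and $j$ is at most
$$\frac1S\sum_i\mathbb P_0(E_i)+c_0\le2c_0.$$
Stopping through (I) by episode $N$ requires either this event or $N_k>c_0Sn_0$. Therefore
$$\mathbb P(\sigma\le N)\le4c_0+\frac{\mathbb EN_k}{c_0Sn_0}.$$
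By Step 1 and $N\le N_0$, the average of this probability over active rounds is at most $5c_0$.

**Step 4: Conclusion.** In episode $N+1$, $X_k>0$ requires a one in row $j_k$ of a fresh context. This has probability at most $Ap=1/(2B)$. Use this bound on $\{\sigma\le N\}$ and (E.4) on its complement to get
$$\mathbb EX_k\le\mathbb P(\sigma\le N)/(2B)+\varsigma.$$
The right side averages to at most $4c_0/B$ over active rounds. By (E.2), $\mathbb EJ(\widehat\pi)\le H/2+c_0\eta H'$. Together with (E.3),
$$\mathbb E[J(\pi^*)-J(\widehat\pi)]\ge\eta H'/6144\ge\eta H/12288.$$
Some choice of the hidden pairs attains at least this average. $\square$

## F Proof of Auxiliary Lemmas

**Lemma F.1** (Span). *Under Assumption 5.1, $\mathrm{sp}(V_h^*)\le\tau$ for all $h$.*

*Proof.* This is the classical Birkhoff–Hopf contraction argument. Suppose a set has probabilities $p\ge q$ under $P_x^\psi$ and $P_{x'}^\psi$, and let $t=p-q$. Integrating (B.1) gives $p(1-q)\le e^{4R^2}(1-p)q$. Hence
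$$t\le(e^{4R^2}-1)(1-p)q\le(e^{4R^2}-1)(1-t)^2/4.$$
This rearranges to $1+t\le e^{2R^2}(1-t)$, so $t\le1-e^{-2R^2}$. The Bellman equation now gives $\mathrm{sp}(V_h^*)\le1+(1-e^{-2R^2})\,\mathrm{sp}(V_{h+1}^*)$. Iterating yields the bound $\min\{H,e^{2R^2}\}$. $\square$

**Lemma F.2** (Quadratic Transform). *Let $D>0$ and $F_D(y)=y+\eta y^2/D$.*

*(i) Suppose $y,y'\in[0,D]$, $\mu\ge\mu'$, $r\ge0$ and $\mu+y\le\mu'+y'+r$. Then $\mu+F_D(y)\le\mu'+F_D(y')+(1+2\eta)r$.*

*(ii) Let $P,Q$ be $\mathcal P_h^*(\cdot\mid z)$ and $\widehat{\mathcal P}_h(\cdot\mid z)$, in either order. For every $v:\mathcal S\to[0,D]$,*
$$F_D(Pv)\le QF_D(v)+7D\big(f_h(z)+\eta/\tau\big).$$

*Proof.* For (i), we have $y-y'\le r$, so $\eta(y^2-y'^2)/D\le2\eta r$.

For (ii), rescale to $D=1$ and put $y=|v-Pv|\in[0,1]$. Expanding $F_1$ around $Pv$ gives
$$F_1(Pv)-QF_1(v)=F_1'(Pv)\,(P-Q)(v-Pv)-\eta\,Qy^2.$$
Now $0\le F_1'\le2$, $|P-Q|=2\bar{\mathcal P}|u|$ and $Q\ge\bar{\mathcal P}(1-|u|)$. So the right side is at most
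$$\bar{\mathcal P}\big[5|u|y-\eta y^2\big]\le7\,\bar{\mathcal P}\min\{|u|,u^2/\eta\}\le7\big(\bar{\mathcal P}\omega(|u|)+\eta/\tau\big),$$
where the last step uses $4^{-\bar j}\le1/\tau$. Finally, $\bar{\mathcal P}\omega(|u|)\le f_h(z)$ by Jensen's inequality. $\square$
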